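\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[UKenglish]{babel}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
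\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\flow}{f_{\textnormal{low}}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{A dimension-free second-order complexity bound for random subspace derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the second-order evaluation complexity of random subspace model-based derivative-free optimization (DFO) can be made independent of the problem dimension $n$ and subquadratic in the Hessian rank.
Suppose the objective has a Lipschitz continuous Hessian of rank at most $r$, whose range may change from point to point.
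Then second-order optimality level $\epsilon$ is reached, with high probability, in $\bigO((r^{4/3}\epsilon^{-3}+r^2)\log^2(2r))$ evaluations.
The corresponding bound in [Cartis \& Roberts, arXiv:2608.17307] is $\bigO(p^3n^3\epsilon^{-3})$ with $p\sim\epsilon^{-1}r\log r$.
The main tool is a uniform embedding theorem, with optimal subspace dimension: a single random subspace approximately preserves both the smoothness and the second-order stationarity measure of the objective at every point of a large ball.
\end{abstract}

\textbf{Keywords:} derivative-free optimization, random embeddings, low-rank Hessians, second-order complexity.
\\

\textbf{Mathematics Subject Classification:} 65K05, 90C26, 90C56, 90C60

\section{Introduction}
In \cite{Cartis2023,Cartis2026}, Cartis \& Roberts developed model-based derivative-free optimization (MBDFO) methods which minimize a function of $n$ variables using a new random $p$-dimensional subspace at every step.
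Their recent note \cite{Note2026} sharpens the analysis by rescaling the Johnson--Lindenstrauss transform (JLT) that generates the subspace.
This gives first-order optimality $\epsilon$ in $\bigO(pn\epsilon^{-2})$ evaluations, as in \cite{Scheinberg2026}, and second-order optimality $\epsilon$ in $\bigO(p^3n^3\epsilon^{-3})$ evaluations.
The second result needs $p\sim\epsilon^{-1}r\log r$, where $r$ bounds the rank of the Hessian.
Up to logarithmic factors, it therefore reads $\tilde{\bigO}(r^3n^3\epsilon^{-6})$.

Better bounds are known for other methods.
We quote them for gradient tolerance $\epsilon^2$ and (where applicable) curvature tolerance of order $\epsilon$.
Doikov \& Grapiglia \cite{Doikov2023} reuse finite-difference Hessians over many steps, following \cite{Lazy2023}, and need $\bigO(n^{3/2}\epsilon^{-3})$ evaluations.
Adil et al.~\cite{Adil2025} find first-order points with $\tilde{\bigO}(n^{1/3}\epsilon^{-3}+n)$ gradients (see \cite{Wu2026} for the removal of the logarithms and a matching lower bound).
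At $n$ evaluations per gradient, this corresponds to $\tilde{\bigO}(n^{4/3}\epsilon^{-3}+n^2)$ evaluations.
For bounded Hessians of rank $r$, the method of Yue et al.~\cite{Yue2023} finds second-order points in $\tilde{\bigO}(r\epsilon^{-7/2}+n\epsilon^{-3})$ evaluations.
The derivative-based method of Cartis, Shao \& Tansley \cite{Shao2025} takes $\bigO(\epsilon^{-3})$ iterations with $p=\bigO(r)$, but its constants involve the norm of the JLT, which is of order $\sqrt{n/p}$.

All of these bounds grow with $n$.
Dimension-free bounds are known for methods of gradient descent type under conditions on the trace of the Hessian \cite{Malladi2023,Trace2026}, but these do not give Newton-type rates.
Dimension-free bounds also follow from one random embedding if the objective varies only along a \emph{fixed} $r$-dimensional subspace \cite{Wang2016,Otemissov2022}, which is a much stronger requirement than a bound on the Hessian rank.

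Here we show that a bound on the rank is enough to replace $n$ by $r$ in the best of the above full-space rates.
We give a random subspace MBDFO method which, with high probability, reaches gradient norm $\epsilon^2$ and curvature tolerance $\epsilon$ in
\begin{align}
    \bigO\left((r^{4/3}\epsilon^{-3}+r^2)\log^2(2r)\right)
\end{align}
evaluations (Corollary~\ref{cor_main}).
This does not depend on $n$ or on the norm of the Hessian, even logarithmically, and the subspace dimension $p=\bigO(r\log(2r))$ does not depend on $\epsilon$.
Unlike \cite{Note2026}, we need the rank bound to hold around the iterates as well as at them, and the method uses the Lipschitz constant of the Hessian (see Remark~\ref{rem_assumptions}).

There are two obstacles.
Firstly, the Hessian of the objective restricted to the subspace can have a Lipschitz constant as large as the cube of the norm of the JLT.
Secondly, to spend fewer than $p^2$ evaluations per step we keep the same subspace for many steps.
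The iterates then depend on the subspace, so the usual alignment estimates at a fixed point do not apply.
We overcome both by proving that the set of gradients of the objective has covering numbers like those of an $\bigO(r)$-dimensional ball, so that all gradients can be embedded at once (Theorem~\ref{thm_embedding}).

\section{Random Subspace Construction}
We consider the problem
\begin{align}
    \min_{\bx\in\R^n} f(\bx),
\end{align}
given only exact values of $f$, under the following assumption.

\begin{assumption} \label{ass_f}
    The objective $f$ is bounded below by $\flow$ and has an $L_H$-Lipschitz continuous Hessian, and $\rank\grad^2f(\bx)\leq r$ for all $\bx\in\R^n$, where $L_H>0$ and $1\leq r\leq n$.
\end{assumption}

For example, let $\chi\neq0$ be smooth and supported in $(-1/2,1/2)$.
Then $f(\bx)=\sum_{j=2}^n\chi(x_1-j)\sin x_j$ satisfies Assumption~\ref{ass_f} with $r=2$ and $L_H$ independent of $n$, although its gradients span $\R^n$ (a similar function appears in \cite{Trace2026}).

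All norms are Euclidean or operator norms, and $B(R)$ is the closed ball of radius $R$ about the origin.
For a symmetric matrix $A$ we write $\tau(A):=\max(-\lambda_{\min}(A),0)$.
The second-order stationarity measure of a function $F$ is
\begin{align}
    \sigma_F(\bx):=\max\left(\|\grad F(\bx)\|,\ \tau(\grad^2F(\bx))\right).
\end{align}

\subsection{Covering the Set of Gradients}
Where the Hessian has constant rank $\rho$, the level sets of the gradient are locally affine of codimension $\rho$ \cite{Hartman1959}.
We need a quantitative substitute for this which allows the rank to vary.
We begin with an infinitesimal version.

\begin{lemma} \label{lem_flat}
    Suppose $\phi:\R^n\to\R$ has a Lipschitz continuous Hessian $H$.
    Then, for almost every $\bz$, we have $\grad\phi(\bz+\bu)=\grad\phi(\bz)+o(\|\bu\|^2)$ as $\bu\to\bzero$ in $\ker H(\bz)$.
\end{lemma}
\begin{proof}
    A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes at almost every point of its zero set \cite[Section 3.1]{Evans1992}.
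    So, for almost every $\bz$, the map $H$ is differentiable at $\bz$, and each minor of $H$ that vanishes at $\bz$ has zero gradient there.
    Fix such a $\bz$ and a nonzero $\bu\in\ker H(\bz)$.

    Let $\lambda_1,\ldots,\lambda_k$ be the nonzero eigenvalues of $H(\bz)$, with orthonormal eigenvectors $\bv_1,\ldots,\bv_k$, and set $V:=[\bv_1\ \cdots\ \bv_k\ \bu]$.
    By the Cauchy--Binet formula, $\det(V^TH(\cdot)V)$ is a linear combination of minors of order $k+1$, so it has zero gradient at $\bz$.
    Since $V^TH(\bz)V=\operatorname{diag}(\lambda_1,\ldots,\lambda_k,0)$, its derivative in direction $\bd$ equals $\lambda_1\cdots\lambda_k\,\grad^3\phi(\bz)[\bu,\bu,\bd]$.
    Hence $\grad^3\phi(\bz)[\bu,\bu,\cdot]=\bzero$.
    As $\phi$ is three times differentiable at $\bz$, this tensor is symmetric, and the second-order Taylor expansion of $\grad\phi$ gives the result.
\end{proof}

We use this to show that neighbourhoods of a level set of the gradient have about as much Gaussian mass as those of an affine subspace.
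An analogous statement for complex-analytic sets is due to Klartag \cite{Klartag2018}.
Our proof instead uses differential inequalities for the squared distance function, in the spirit of \cite{Ambrosio1996}.

\begin{lemma} \label{lem_tube}
    Suppose $\phi:\R^n\to\R$ has a Lipschitz continuous Hessian $H$, with rank at most $\rho\geq1$ on $B(3D)$.
    For $\bz_0\in B(D)$, let $S:=\{\bz\in B(3D):\grad\phi(\bz)=\grad\phi(\bz_0)\}$ and $w:=\frac12\dist(\cdot,S)^2$.
    If $\bxi\sim N(\bzero,I_n)$ and $0<a<b$, then
    \begin{align}
        \mathbb{E}\left[e^{-w(\sqrt{b-a}\,\bxi)/a}\right]\geq\left(\frac ab\right)^{\rho/2}e^{-\|\bz_0\|^2/(2b)}-n\theta,\qquad\text{where}\qquad\theta:=\Prob{\sqrt b\,\|\bxi\|\geq D}.
    \end{align}
\end{lemma}
\begin{proof}
    We first bound the Laplacian of $w$. For $\lambda>0$, define
    \begin{align}
        w_\lambda(\bx):=\min_{\bz\in B(3D)}\ \frac\lambda2\|\grad\phi(\bz)-\grad\phi(\bz_0)\|^2+\frac12\|\bx-\bz\|^2.
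    \end{align}
    By compactness, $w_\lambda$ increases pointwise to $w$ as $\lambda\to\infty$.
    Since $w_\lambda-\frac12\|\cdot\|^2$ is concave, for all $\bx$ and $t>0$ we have
    \begin{align}
        \mathcal{L}_tw_\lambda(\bx):=\frac1{t^2}\sum_{i=1}^n\left[w_\lambda(\bx+t\be_i)+w_\lambda(\bx-t\be_i)-2w_\lambda(\bx)\right]\leq n. \label{eq_semiconcave}
    \end{align}
    If $\|\bx\|<D$, any minimizer $\bz$ has $\|\bx-\bz\|\leq\|\bx-\bz_0\|<2D$, so it is interior to $B(3D)$ and satisfies
    \begin{align}
        \bx=\bz+\lambda H(\bz)\left(\grad\phi(\bz)-\grad\phi(\bz_0)\right).
    \end{align}
    The right-hand side is a locally Lipschitz function of $\bz$, and so maps null sets to null sets.
    Thus, for almost every such $\bx$, the conclusion of Lemma~\ref{lem_flat} holds at $\bz$.
    Let $\Pi$ be the orthogonal projector onto the range of $H(\bz)$.
    Using the trial point $\bz+(I-\Pi)\bd$ in the definition of $w_\lambda(\bx+\bd)$, we get
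    \begin{align}
        w_\lambda(\bx+\bd)\leq w_\lambda(\bx)+(\bx-\bz)^T\Pi\bd+\tfrac12\|\Pi\bd\|^2+o(\|\bd\|^2).
    \end{align}
    Hence $\limsup_{t\to0}\mathcal{L}_tw_\lambda(\bx)\leq\tr\Pi\leq\rho$ for almost every $\bx\in B(D)$.

    For smooth, compactly supported $\chi\geq0$, we have $\int w_\lambda\,\mathcal{L}_t\chi=\int\chi\,\mathcal{L}_tw_\lambda$.
    We let $t\to0$, using Fatou's lemma with \eqref{eq_semiconcave}, then let $\lambda\to\infty$ and integrate by parts, to get
    \begin{align}
        -\int\grad w^T\grad\chi=\int w\,\tr\grad^2\chi\leq\rho\int\chi+n\int_{\|\bx\|\geq D}\chi. \label{eq_laplacian}
    \end{align}
    The function $w$ is locally Lipschitz with quadratic growth, and $\|\grad w\|^2=2w$ almost everywhere.
    By truncation and mollification, the inequality between the outer terms of \eqref{eq_laplacian} extends to locally Lipschitz $\chi\geq0$ for which $\chi$ and $\grad\chi$ have Gaussian decay.

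    Now let $\gamma_t$ be the density of $N(\bzero,tI_n)$, and for $s\in[a,b)$ set $\chi_s:=e^{-w/s}\gamma_{b-s}$ and $J(s):=\int\chi_s$.
    Using the heat equation $\partial_t\gamma_t=\frac12\tr\grad^2\gamma_t$, integration by parts and \eqref{eq_laplacian},
    \begin{align}
        J'(s)&=\int\frac{\|\grad w\|^2}{2s^2}\chi_s-\frac1{2s}\int e^{-w/s}\,\grad w^T\grad\gamma_{b-s}\nonumber\\
        &=-\frac1{2s}\int\grad w^T\grad\chi_s\leq\frac{\rho}{2s}\left(J(s)+n\theta\right).
    \end{align}
    So $s^{-\rho/2}(J(s)+n\theta)$ is nonincreasing.
    The result follows, since $J(a)$ is the required expectation and $J(s)\to e^{-w(\bzero)/b}\geq e^{-\|\bz_0\|^2/(2b)}$ as $s\to b$.
\end{proof}

A random subspace will preserve the Lipschitz constant of the Hessian only up to a small additive error, so we work with the following class of functions.

\begin{definition}
    A function $F$ is \emph{$(L,R)$-regular} if its Hessian is Lipschitz continuous (with any constant) and, for all $\bx,\bx'\in B(R)$,
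    \begin{align}
        \rank\grad^2F(\bx)\leq r,\qquad\text{and}\qquad\|\grad^2F(\bx)-\grad^2F(\bx')\|\leq L\|\bx-\bx'\|+1/R.
    \end{align}
\end{definition}

The subspace dimension $p\geq2$ and the radius $R$ will be related by
\begin{align}
    R\geq p^{12},\qquad\text{and}\qquad p\geq C_0\,r\log R, \label{eq_pR}
\end{align}
where $C_0$ is a sufficiently large absolute constant.
In particular $p\geq C_0$, and we freely use inequalities that hold for all sufficiently large $p$.

\begin{lemma} \label{lem_cover}
    Suppose \eqref{eq_pR} holds, $n\leq p^2$ and $G:\R^n\to\R$ is $(2,R^2)$-regular.
    Then there exist a subspace $\mathcal{U}$ of dimension at most $r+1$ and a set $\mathcal{N}$ of at most $R^{18r}$ vectors such that $\dist(\grad G(\bx),\mathcal{U}+\mathcal{N})\leq R^{-4}$ for all $\bx\in B(pR)$.
\end{lemma}
\begin{proof}
    Let $\mathcal{U}$ be spanned by $\grad G(\bzero)$ and the range of $\grad^2G(\bzero)$, and let $\phi$ be $G$ minus its second-order Taylor polynomial at $\bzero$.
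    Then $\grad G-\grad\phi$ takes values in $\mathcal{U}$.
    On $B(R^2)$, the Hessian of $\phi$ has rank at most $2r$ and norm at most $3R^2$.
    Let $\mathcal{N}=\{\grad\phi(\bz_1),\ldots,\grad\phi(\bz_N)\}$, with $\bz_i\in B(pR)$, be a maximal subset of $\grad\phi(B(pR))$ with pairwise distances greater than $R^{-4}$.
    It remains to bound $N$.

    Apply Lemma~\ref{lem_tube} to each $\bz_i$ with $\rho=2r$, $D=R^2/3$, $a=R^{-14}$ and $b=R^3$, noting that $\|\bz_i\|\leq D$ and $\|\bz_i\|^2\leq b$.
    The level sets $S_i\subseteq B(R^2)$ are pairwise more than $R^{-6}/3$ apart, so the events
    \begin{align}
        E_i:=\left\{\dist(\sqrt{b-a}\,\bxi,S_i)\leq R^{-6}/6\right\}
    \end{align}
    are disjoint.
    Outside $E_i$, the random variable in Lemma~\ref{lem_tube} is at most $e^{-R^2/72}$.
    Markov's inequality for $e^{\|\bxi\|^2/4}$ gives $\theta=\Prob{\|\bxi\|^2\geq R/9}\leq2^{n/2}e^{-R/36}$.
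    Hence
    \begin{align}
        \Prob{E_i}\geq e^{-1/2}R^{-17r}-n2^{n/2}e^{-R/36}-e^{-R^2/72}\geq R^{-18r},
    \end{align}
    where the last inequality uses $n\leq R^{1/6}$ and $r\log R\leq R^{1/12}$.
    Summing over $i$ gives $N\leq R^{18r}$.
\end{proof}

\subsection{Uniformly Well-Aligned Subspaces}
For $p<n$, we call $Q\in\R^{n\times p}$ a \emph{scaled Haar matrix} if $\sqrt{p/n}\,Q$ is uniformly distributed over matrices with orthonormal columns.
There is an absolute constant $c>0$ such that, for any fixed $k$-dimensional subspace $\mathcal{W}$ and $\alpha\in(0,1)$,
\begin{align}
    \Prob{\bigl|\|Q^T\bw\|-\|\bw\|\bigr|\leq\alpha\|\bw\|\ \text{ for all }\bw\in\mathcal{W}}\geq1-2\cdot9^ke^{-c\alpha^2p}. \label{eq_jlt}
\end{align}
This standard estimate is \cite[Lemma 5.3.2]{Vershynin2018} applied to a $1/4$-net of the unit sphere of $\mathcal{W}$.

Combining \eqref{eq_jlt} with a covering bound is the usual way to embed a nonlinear set (e.g.~\cite{Baraniuk2009}).
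Here it also controls the Hessian and its variation, because both are approximated by differences of gradients.
We first treat a moderate reduction in dimension.

\begin{lemma} \label{lem_onestep}
    There is an absolute constant $C_1\geq1$ for which the following holds.
    Suppose \eqref{eq_pR} holds, with $C_0$ large enough that $\alpha:=C_1\sqrt{r\log(R)/p}\leq1/100$.
    Let $p<n\leq p^2$, let $G:\R^n\to\R$ be $(L,R^2)$-regular with $L\in[1,2]$, and let $Q\in\R^{n\times p}$ be a scaled Haar matrix.
    Then, with probability at least $1-1/R$, the function $F(\by):=G(Q\by)$ is $(e^{7\alpha}L,R)$-regular and
    \begin{align}
        \sigma_F(\by)\geq(1-4\alpha)\,\sigma_G(Q\by)-1/R,\qquad\forall\by\in B(R). \label{eq_onestep}
    \end{align}
\end{lemma}
\begin{proof}
    Write $\bg:=\grad G$ and $H:=\grad^2G$, and note that $\|Q\|\leq\sqrt p$.
    Take $\mathcal{U}$ and $\mathcal{N}$ from Lemma~\ref{lem_cover}, and consider the subspaces spanned by $\mathcal{U}$ and up to four elements of $\mathcal{N}$.
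    These do not depend on $Q$, have dimension at most $r+5$, and number at most $2R^{72r}$.
    By \eqref{eq_jlt} with $C_1$ large enough, $Q^T$ has distortion at most $\alpha$ on all of them with probability at least $1-1/R$.
    We assume this from now on.

    Let $\bx,\bx'\in B(pR-1)$ and $\|\bu\|\leq1$.
    By regularity, $H(\bx)\bu$ is within $2R^{-2}$ of $R^2[\bg(\bx+R^{-2}\bu)-\bg(\bx)]$.
    This in turn is within $2R^{-2}$ of the span of $\mathcal{U}$ and two elements of $\mathcal{N}$.
    So each of the vectors
    \begin{align}
        \bv\in\left\{\bg(\bx),\ H(\bx)\bu,\ (H(\bx)-H(\bx'))\bu\right\}
    \end{align}
    is within $8R^{-2}$ of one of our subspaces.
    Comparing $\bv$ with its projection onto that subspace, and using $8(\sqrt p+1)\leq p$, we get
    \begin{align}
        \bigl|\|Q^T\bv\|-\|\bv\|\bigr|\leq\alpha\|\bv\|+\eta,\qquad\text{where}\qquad\eta:=pR^{-2}. \label{eq_vectors}
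    \end{align}
    Set $\mu:=\eta/\alpha$.
    Since $\alpha\geq p^{-1/2}$, we have $\eta\leq\mu\leq p^{3/2}R^{-2}$, and so $2p\mu\leq1/R$.

    Next, let $A$ be either $H(\bx)$ or $H(\bx)-H(\bx')$.
    We claim that
    \begin{align}
        \|Q^TAQ\|\leq(1+2\alpha)^2\|A\|+p\mu,\qquad\text{and}\qquad\tau(Q^TAQ)\geq(1-2\alpha)^2\tau(A)-p\mu. \label{eq_matrices}
    \end{align}
    Write $A=W\Lambda W^T+E$, where the diagonal matrix $\Lambda$ holds the eigenvalues of magnitude at least $\mu$, the columns of $W$ are corresponding orthonormal eigenvectors, and $\|E\|\leq\mu$.
    Any $\bw$ of norm $\mu$ in the range of $W$ equals $A\bu$ for some $\|\bu\|\leq1$, so \eqref{eq_vectors} gives $\bigl|\|Q^T\bw\|-\|\bw\|\bigr|\leq2\alpha\|\bw\|$.
    Thus $Z:=W^TQ$ has full row rank, with singular values in $[1-2\alpha,1+2\alpha]$.
    Since $\|Q^TAQ-Z^T\Lambda Z\|\leq p\mu$, the first bound in \eqref{eq_matrices} follows.
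    The second is trivial if $\tau(A)<\mu$.
    Otherwise $\Lambda_{ii}=-\tau(A)$ for some $i$, and the bound follows from the Rayleigh quotient of $Z^T\Lambda Z$ at $Z^{\dagger}\be_i$, a vector of norm at most $(1-2\alpha)^{-1}$.

    Applying \eqref{eq_vectors} to $\bg(Q\by)$ and \eqref{eq_matrices} to $H(Q\by)$ proves \eqref{eq_onestep}.
    Also, $\grad^2F(\by)=Q^TH(Q\by)Q$ is Lipschitz continuous and has rank at most $r$ on $B(R)$.

    It remains to bound the variation of $\grad^2F$.
    Fix a unit vector $\bu\in\R^n$ and define $\psi(\by):=\mu^{-1}\bu^T[\bg(Q\by+\mu\bu)-\bg(Q\by)]$.
    For $\by\in B(R)$, regularity gives $|\psi(\by)-\bu^TH(Q\by)\bu|\leq2\mu$, and \eqref{eq_vectors} gives
    \begin{align}
        \|\grad\psi(\by)\|=\frac{\|Q^T[H(Q\by+\mu\bu)-H(Q\by)]\bu\|}{\mu}\leq\frac{(1+\alpha)(L\mu+R^{-2})+\eta}{\mu}\leq(1+3\alpha)L.
    \end{align}
    Since $\bu$ was arbitrary, $\|H(Q\by)-H(Q\by')\|\leq(1+3\alpha)L\|\by-\by'\|+4\mu$ for all $\by,\by'\in B(R)$.
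    By \eqref{eq_matrices}, we conclude that $\|\grad^2F(\by)-\grad^2F(\by')\|\leq e^{7\alpha}L\|\by-\by'\|+2p\mu$, as required.
\end{proof}

To remove the restriction $n\leq p^2$, we factorize $Q$ into several reductions whose distortions are summable.
This factorization is used only in the analysis.

\begin{theorem} \label{thm_embedding}
    Suppose \eqref{eq_pR} holds, $n>p$, and $G:\R^n\to\R$ has a $1$-Lipschitz continuous Hessian of rank at most $r$ everywhere.
    If $Q\in\R^{n\times p}$ is a scaled Haar matrix then, with probability at least $1-2/R$, the function $F(\by):=G(Q\by)$ is $(2,R)$-regular and
    \begin{align}
        \sigma_F(\by)\geq\tfrac12\sigma_G(Q\by)-2/R,\qquad\forall\by\in B(R). \label{eq_aligned}
    \end{align}
\end{theorem}
\begin{proof}
    Let $p_j:=p^{2^j}$ and $R_j:=R^{2^j}$ for $j\geq0$.
    Each pair $(p_j,R_j)$ satisfies \eqref{eq_pR}.
    The corresponding values $\alpha_j$ in Lemma~\ref{lem_onestep} satisfy $\alpha_{j+1}/\alpha_j=\sqrt{2/p_j}\leq1/2$, and so $\sum_j\alpha_j\leq1/50$.

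    Let $J$ be the first index with $p_J\geq n$, set $d_j:=\min(p_j,n)$, and let $Q^{(j)}\in\R^{d_{j+1}\times d_j}$ be independent scaled Haar matrices for $0\leq j<J$.
    The product $Q^{(J-1)}\cdots Q^{(0)}$ is $\sqrt{n/p}$ times a matrix with orthonormal columns, and its law is invariant under left multiplication by orthogonal matrices.
    So we may take it to be $Q$.

    Define $G_J:=G$ and $G_j(\by):=G_{j+1}(Q^{(j)}\by)$, so that $G_0=F$ and $G_J$ is $(1,R_J)$-regular.
    Apply Lemma~\ref{lem_onestep} to $G_{j+1}$ with parameters $(p_j,R_j)$ for $j=J-1,\ldots,0$ in turn, conditionally on the matrices already drawn.
    This is permitted because $R_{j+1}=R_j^2$ and the constant $L$ never exceeds $e^{7/50}\leq2$.
    The total failure probability is at most $\sum_j1/R_j\leq2/R$.
    Since $Q^{(j)}B(R_j)\subseteq B(R_{j+1})$, the inequalities \eqref{eq_onestep} can be chained, and \eqref{eq_aligned} follows from $\prod_j(1-4\alpha_j)\geq1/2$ and $\sum_j1/R_j\leq2/R$.
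\end{proof}

If $n\leq p$, we use the term `scaled Haar matrix' for $Q=[I_n\ 0]\in\R^{n\times p}$, for which the conclusions of Theorem~\ref{thm_embedding} hold trivially.

For objectives varying along a fixed subspace, $p=\bigO(r)$ gives a uniform embedding on all of $\R^p$.
In our setting, the factor $\log R$ in \eqref{eq_pR} is necessary.

\begin{proposition} \label{prop_sharp}
    There is an absolute constant $C$ for which the following holds.
    If $r\geq2$, $R\geq p^{12}$, $Cr\leq p\leq\frac1{24}r\log R$ and $n$ is sufficiently large, then \eqref{eq_aligned} fails with probability at least $1/2$ for some $G$ with a $1$-Lipschitz continuous Hessian of rank at most $r$.
\end{proposition}
\begin{proof}
    Let $\mathcal{J}:=\{1,\ldots,\lfloor\sqrt R\rfloor\}^{r-1}$, so that $|\mathcal{J}|\geq R^{r/8}\geq e^{3p}$.
    Call the first $r-1$ variables $\bu$ and the next $|\mathcal{J}|$ variables $x_{\bj}$, for $\bj\in\mathcal{J}$.
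    Set $G:=c_0\sum_{\bj}\chi(\|\bu-3\bj\|)\sin x_{\bj}$, where $\chi$ is a fixed smooth function equal to $1$ near $0$ and vanishing on $[1,\infty)$.
    Near any point at most one term is nonzero, so $G$ has the required properties for a small absolute constant $c_0>0$.

    Let $Z$ and $\bq_{\bj}^T$ be the rows of $Q$ corresponding to $\bu$ and $x_{\bj}$.
    As $n\to\infty$, their entries converge jointly in distribution to independent $N(0,1/p)$ variables, and failure of \eqref{eq_aligned} is an open condition on these entries.
    So it suffices to show that failure has probability greater than $1/2$ in the Gaussian limit.

    With probability at least $3/4$, $Z$ has full row rank and $\|Z^\dagger\|\leq2$, in which case all points $\by_{\bj}:=3Z^\dagger\bj$ lie in $B(R)$.
    Given $Z$, the events $\{\|\bq_{\bj}\|\leq1/4,\ \sin(\bq_{\bj}^T\by_{\bj})\geq0\}$ are independent.
    By symmetry, each has probability at least $\frac12\Prob{\|\bq_{\bj}\|_\infty\leq1/(4\sqrt p)}\geq\frac12e^{-2p}$.
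    So one of them occurs with probability at least $1-\exp(-e^p/2)$.
    For that $\bj$, we have $\sigma_G(Q\by_{\bj})\geq c_0/\sqrt2$ and $\sigma_F(\by_{\bj})\leq\frac14\sigma_G(Q\by_{\bj})$.
    This violates \eqref{eq_aligned} once $C$, and hence $R$, is large enough.
\end{proof}

\section{Second-Order Complexity Analysis}
We call $\bx$ \emph{$(\epsilon_g,\epsilon_H)$-critical} if $\|\grad f(\bx)\|\leq\epsilon_g$ and $\tau(\grad^2f(\bx))\leq\epsilon_H$; the criterion in \cite{Note2026} is the case $\epsilon_g=\epsilon_H=\epsilon$.
Our method uses the fixed trust-region radius
\begin{align}
    \Delta:=\min\left(\sqrt{\frac{\epsilon_g}{25L_H}},\ \frac{\epsilon_H}{25L_H}\right), \label{eq_radius}
\end{align}
and the parameters
\begin{align}
    p:=\lceil C_2r\log(2r)\rceil,\quad R:=p^{12},\quad h:=\frac1R,\quad m:=\left\lceil(p/\log p)^{2/3}\right\rceil,\quad\ell:=\lceil14\sqrt m\log p\rceil. \label{eq_params}
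\end{align}
The absolute constant $C_2$ is taken large enough that \eqref{eq_pR} holds, $\ell+1\leq p$ and $2/R+m/p\leq1/16$.
At iteration $k$ we draw a scaled Haar matrix $Q_k$ and take up to $m$ steps on the normalized subspace objective
\begin{align}
    F(\by):=G_k(Q_k\by),\qquad\text{where}\qquad G_k(\bz):=\frac{f(\bx_k+\Delta\bz)}{L_H\Delta^3}. \label{eq_F}
\end{align}
Under Assumption~\ref{ass_f}, the function $G_k$ satisfies the hypotheses of Theorem~\ref{thm_embedding}.

\subsection{Model Construction \& Step Calculation}
At a point $\by\in\R^p$, we approximate $\bg:=\grad F(\by)$ and the action of $H:=\grad^2F(\by)$ on a unit vector $\bu$ by
\begin{subequations} \label{eq_fd}
\begin{align}
    [\hat{\bg}(\by)]_i&:=\frac{F(\by+h\be_i)-F(\by-h\be_i)}{2h},\\
    [\bd(\bu)]_i&:=\frac{F(\by+h\bu+h\be_i)-F(\by+h\bu)-F(\by+h\be_i)+F(\by)}{h^2}.
\end{align}
\end{subequations}
We extend $\bd$ to all $\bu\in\R^p$ by positive homogeneity.
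Each of these vectors costs $\bigO(p)$ evaluations, and the (symmetric) model Hessian $\hat H(\by):=[\bd(\be_1)\ \cdots\ \bd(\be_p)]$ costs $\bigO(p^2)$.

Following \cite{Homogeneous2022}, we treat gradient and curvature steps together by looking for negative curvature in a bordered matrix.
Its exact, approximate and lazily updated versions are
\begin{align}
    \cH(\by):=\begin{bmatrix}0&\bg^T\\ \bg&H\end{bmatrix},\qquad
    \hat{\cH}:=\begin{bmatrix}0&\hat{\bg}(\by)^T\\ \hat{\bg}(\by)&\hat H(\by)\end{bmatrix},\qquad
    \cB:=\begin{bmatrix}0&\hat{\bg}(\by)^T\\ \hat{\bg}(\by)&\hat H(\bzero)\end{bmatrix}.
\end{align}
For $\bv=(t,\bu)\in\R\times\R^p$, we approximate $\cH\bv$ by $\mathcal{D}(\bv):=(\hat{\bg}^T\bu,\ t\hat{\bg}+\bd(\bu))$.

If $F$ is $(2,R)$-regular, $\|\by\|\leq m$ and $\|\bs\|\leq1$, Taylor's theorem gives
\begin{subequations}
\begin{align}
    |F(\by+\bs)-F(\by)-\bg^T\bs-\tfrac12\bs^TH\bs|&\leq\tfrac13\|\bs\|^3+\tfrac h2\|\bs\|^2, \label{eq_taylor0}\\
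    \|\grad F(\by+\bs)-\bg-H\bs\|&\leq\|\bs\|^2+h\|\bs\|. \label{eq_taylor1}
\end{align}
\end{subequations}
The formulae \eqref{eq_fd} are exact for quadratics.
So, by \eqref{eq_taylor0}, the entries of $\hat{\bg}-\bg$ and $\bd(\bu)-H\bu$ have magnitude at most $h^2$ and $7h\|\bu\|$ respectively, and therefore
\begin{align}
    \|\hat{\cH}-\cH\|\leq p^{-10},\qquad\text{and}\qquad\|\mathcal{D}(\bv)-\cH\bv\|\leq p^{-10}\|\bv\|,\qquad\forall\bv\in\R^{p+1}. \label{eq_fd_error}
\end{align}

To compute a step from $\by$ without forming $\hat H(\by)$, we use a Chebyshev recurrence as in \cite{Neon2018,Zhang2022}, preconditioned with the old Hessian as in \cite{Adil2025}.
Let $P:=|\cB|+5mI$, where $|\cB|:=(\cB^2)^{1/2}$.
Set $\bv_{-1}:=\bzero$, draw $\bv_0$ uniformly from the unit sphere of $\R^{p+1}$, and for $j=0,\ldots,\ell-1$ compute
\begin{align}
    \bv_{j+1}:=2\bv_j-2P^{-1/2}\left[\mathcal{D}(P^{-1/2}\bv_j)+3P^{-1/2}\bv_j\right]-\bv_{j-1}. \label{eq_cheb}
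\end{align}
Let $(t,\bu)$ be $P^{-1/2}\bv_\ell$ normalized to unit length (or zero if $\bv_\ell=\bzero$).
The \emph{inner step} at $\by$ is whichever of $\bs=\pm\bu$ gives the smaller value of $F(\by+\bs)$.
Given $\hat H(\bzero)$, it costs $\bigO(p\ell)$ evaluations.
The complete method is Algorithm~\ref{alg_main}, in which all random draws are independent.

\begin{algorithm}[htb]
\caption{Random subspace MBDFO with subspace and Hessian reuse.}
\label{alg_main}
\begin{algorithmic}[1]
    \Require Starting point $\bx_0\in\R^n$, and parameters \eqref{eq_radius} and \eqref{eq_params}.
    \For{$k=0,1,2,\ldots$}
        \State Draw a scaled Haar matrix $Q_k\in\R^{n\times p}$ and define $F$ by \eqref{eq_F}.
        \State Compute $\hat H(\bzero)$ and set $\by=\bzero$.
        \For{$i=1,\ldots,m$}
            \State Compute the inner step $\bs$ at $\by$.
            \State If $F(\by+\bs)\leq F(\by)-1$, replace $\by$ with $\by+\bs$; otherwise exit the inner loop.
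        \EndFor
        \State Find a global minimizer $\hat{\bs}$ of $\hat q(\bs):=\hat{\bg}(\by)^T\bs+\frac12\bs^T\hat H(\by)\bs$ subject to $\|\bs\|\leq1$. \label{ln_tr}
        \State Set $\bx_{k+1}=\bx_k+\Delta Q_k\by$ and output the point $\bz_k=\bx_{k+1}+\Delta Q_k\hat{\bs}$.
    \EndFor
\end{algorithmic}
\end{algorithm}

The next two results show that either the inner step is likely to be accepted, or the trust-region step in line~\ref{ln_tr} gives an approximately stationary point of $F$.

\begin{lemma} \label{lem_inner}
    Suppose $F$ is $(2,R)$-regular, $\|\by\|\leq m-1$ and $\lambda_{\min}(\cH(\by))\leq-4$.
    Then the inner step satisfies $F(\by+\bs)\leq F(\by)-1$ with probability at least $1-1/p$.
\end{lemma}
\begin{proof}
    By regularity and \eqref{eq_fd_error} (at $\by$ and at $\bzero$), we have $\|\cH-\cB\|\leq2(m-1)+h+2p^{-10}\leq2m$.
    Hence $-P\preceq\cH+3I\preceq P$, and so $A:=P^{-1/2}(\cH+3I)P^{-1/2}$ has $\|A\|\leq1$.
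    Let $\bw$ be a unit eigenvector of $\cH$ with eigenvalue $-\lambda\leq-4$.
    Then $\bw^TP\bw\leq\|\cB\bw\|+5m\leq\lambda+7m$, which gives
    \begin{align}
        \gamma:=-\lambda_{\min}(A)\geq\frac{\lambda-3}{\lambda+7m}\geq\frac1{11m}\geq\frac1p.
    \end{align}
    Define $\vartheta>0$ by $\cosh\vartheta=1+\gamma$.
    Since $\gamma\leq1$, we have $\vartheta\geq\sqrt\gamma$, and so $\ell\vartheta\geq4\log p$.

    Let $U_j$ be the Chebyshev polynomials of the second kind, so that $|U_j|\leq j+1$ on $[-1,1]$ and $U_j(\cosh\varphi)=\sum_{i=0}^je^{(j-2i)\varphi}$.
    The spectrum of $I-A$ lies in $[0,\cosh\vartheta]$, so $\|U_j(I-A)\|\leq pe^{j\vartheta}$ for $j\leq\ell$.
    By \eqref{eq_fd_error} and $P\succeq I$, the recurrence \eqref{eq_cheb} has the form $\bv_{j+1}=2(I-A)\bv_j-\bv_{j-1}+\bm{\zeta}_j$ with $\|\bm{\zeta}_j\|\leq2p^{-10}\|\bv_j\|$.
    Its solution is
    \begin{align}
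        \bv_j=U_j(I-A)\bv_0+\sum_{i=0}^{j-1}U_{j-1-i}(I-A)\bm{\zeta}_i.
    \end{align}
    By induction on $j\leq\ell$, we obtain $\|\bv_j-U_j(I-A)\bv_0\|\leq4p^{-7}e^{j\vartheta}$ and $\|\bv_j\|\leq2pe^{j\vartheta}$.

    Let $\omega$ be the component of $\bv_0$ along a unit eigenvector of $A$ with eigenvalue $-\gamma$.
    Since $A$ does not depend on $\bv_0$, the density of $\omega$ is at most $\sqrt{(p+1)/(2\pi)}$, so $|\omega|\geq p^{-3/2}$ with probability at least $1-1/p$.
    Expanding $\bar{\bv}:=U_\ell(I-A)\bv_0$ in eigenvectors of $A$ gives $\bar{\bv}^TA\bar{\bv}\leq p^2-\gamma\omega^2e^{2\ell\vartheta}$.
    So, if $|\omega|\geq p^{-3/2}$,
    \begin{align}
        \bv_\ell^TA\bv_\ell\leq\bar{\bv}^TA\bar{\bv}+\|\bv_\ell-\bar{\bv}\|(\|\bv_\ell\|+\|\bar{\bv}\|)\leq\left(p^{-6}-p^{-4}+12p^{-6}\right)e^{2\ell\vartheta}<0.
    \end{align}
    The unit vector $(t,\bu)$ then satisfies $2t\bg^T\bu+\bu^TH\bu<-3$, and so $-|\bg^T\bu|+\frac12\bu^TH\bu<-3/2$.
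    The result follows from \eqref{eq_taylor0}, whose right-hand side is at most $1/2$.
\end{proof}

\begin{lemma} \label{lem_final}
    Suppose $F$ is $(2,R)$-regular, $\|\by\|\leq m$ and $\lambda_{\min}(\cH(\by))>-4$.
    Then the step in line~\ref{ln_tr} satisfies $\sigma_F(\by+\hat{\bs})\leq12$.
\end{lemma}
\begin{proof}
    Write $\hat{\bg}=\hat{\bg}(\by)$ and $\hat H=\hat H(\by)$.
    By the optimality conditions for the trust-region subproblem \cite{More1983}, there exists $\nu\geq0$ with $(\hat H+\nu I)\hat{\bs}=-\hat{\bg}$, $\hat H+\nu I\succeq0$ and $\nu(1-\|\hat{\bs}\|)=0$.
    Since $\hat{\cH}\succeq-5I$ by \eqref{eq_fd_error}, we have
    \begin{align}
        -10\leq\begin{bmatrix}1\\ \hat{\bs}\end{bmatrix}^T\hat{\cH}\begin{bmatrix}1\\ \hat{\bs}\end{bmatrix}=2\hat q(\hat{\bs})=-\hat{\bs}^T(\hat H+\nu I)\hat{\bs}-\nu\|\hat{\bs}\|^2\leq-\nu.
    \end{align}
    Hence $\|\hat{\bg}+\hat H\hat{\bs}\|\leq10$, and \eqref{eq_taylor1} and \eqref{eq_fd_error} give $\|\grad F(\by+\hat{\bs})\|\leq10+2p^{-10}+1+h\leq12$.
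    Lastly, $H\succeq-4I$ because it is a principal submatrix of $\cH$, so regularity gives $\tau(\grad^2F(\by+\hat{\bs}))\leq6+h$.
\end{proof}

\subsection{Iteration \& Evaluation Complexity}
We can now give our high probability complexity bound.

\begin{theorem} \label{thm_complexity}
    Suppose Assumption~\ref{ass_f} holds, and let $T:=(f(\bx_0)-\flow)/(L_H\Delta^3)$.
    For any positive integer $K\geq8T/m$, Algorithm~\ref{alg_main} satisfies
    \begin{align}
        \Prob{\text{at least $3K/4$ of $\bz_0,\ldots,\bz_{K-1}$ are $(\epsilon_g,\epsilon_H)$-critical}}\geq1-e^{-K/128}.
    \end{align}
\end{theorem}
\begin{proof}
    Call iteration $k$ \emph{complete} if all $m$ inner steps are accepted.
    The values $f(\bx_k)$ never increase, and they fall by at least $mL_H\Delta^3$ on a complete iteration.
    So there are at most $T/m\leq K/8$ complete iterations.

    Call iteration $k$ \emph{bad} if the conclusions of Theorem~\ref{thm_embedding} fail for $G_k$ and $Q_k$, or if they hold and an inner step is rejected at a point with $\lambda_{\min}(\cH(\by))\leq-4$.
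    Inner steps have norm at most $1$, so they are always computed at points with $\|\by\|\leq m-1$.
    By Theorem~\ref{thm_embedding} and Lemma~\ref{lem_inner}, conditionally on all earlier iterations, iteration $k$ is bad with probability at most $2/R+m/p\leq1/16$.
    By the Azuma--Hoeffding inequality, at most $K/8$ of the first $K$ iterations are bad, with probability at least $1-e^{-K/128}$.

    If iteration $k$ is neither complete nor bad, its inner loop ends at a point with $\lambda_{\min}(\cH(\by))>-4$.
    Lemma~\ref{lem_final} and \eqref{eq_aligned} then give $\sigma_{G_k}(Q_k(\by+\hat{\bs}))\leq2(12+2/R)\leq25$.
    By \eqref{eq_F} and \eqref{eq_radius}, this means $\|\grad f(\bz_k)\|\leq25L_H\Delta^2\leq\epsilon_g$ and $\tau(\grad^2f(\bz_k))\leq25L_H\Delta\leq\epsilon_H$.
\end{proof}

Each iteration builds two model Hessians and computes at most $m$ inner steps.
Since $m\ell=\bigO(p)$, it uses $\bigO(p^2+mp\ell)=\bigO(p^2)$ evaluations.
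Also, $p^2/m\leq p^{4/3}(\log p)^{2/3}=\bigO(r^{4/3}\log^2(2r))$.
Taking $K=\lceil8T/m+128\log(1/\delta)\rceil$ in Theorem~\ref{thm_complexity}, we obtain our main result.

\begin{corollary} \label{cor_main}
    Suppose Assumption~\ref{ass_f} holds and $\delta\in(0,1/2]$.
    With probability at least $1-\delta$, Algorithm~\ref{alg_main} outputs an $(\epsilon_g,\epsilon_H)$-critical point within
    \begin{align}
        \bigO\left(\left[r^{4/3}(f(\bx_0)-\flow)\max\left(\frac{L_H^{1/2}}{\epsilon_g^{3/2}},\frac{L_H^2}{\epsilon_H^3}\right)+r^2\log\frac1\delta\right]\log^2(2r)\right)
    \end{align}
    objective evaluations, where the implied constant is absolute.
    In particular, for fixed $L_H$, $f(\bx_0)-\flow$ and $\delta$, second-order optimality $\epsilon\leq1$ is achieved after $\bigO((r^{4/3}\epsilon^{-3}+r^2)\log^2(2r))$ evaluations, and the same bound holds for $(\epsilon_g,\epsilon_H)=(\epsilon^2,\epsilon)$.
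\end{corollary}

Compared with the $\tilde{\bigO}(r^3n^3\epsilon^{-6})$ evaluations of \cite{Note2026}, this removes $n$ and lowers the powers of both $r$ and $\epsilon^{-1}$.
Compared with the $\tilde{\bigO}(r\epsilon^{-7/2}+n\epsilon^{-3})$ evaluations of \cite{Yue2023}, it removes $n$, the $\epsilon^{-7/2}$ term and the need for a bounded Hessian.
When $r=n$ the rank condition is vacuous, and the bound agrees up to logarithmic factors with the first-order bound derived from \cite{Adil2025}.

As in \cite{Note2026}, Corollary~\ref{cor_main} bounds the time until a critical point is first generated.
If a single point must be returned, Theorem~\ref{thm_complexity} shows that a uniformly chosen $\bz_k$, $k<K$, is critical with probability at least $\frac34(1-\delta)$.

\begin{remark} \label{rem_assumptions}
    The rank bound is only needed near the iterates.
    The proof of Theorem~\ref{thm_embedding} uses it only on $B(R_J)$, and $R_J\leq n^{24}$ when $R=p^{12}$.
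    So it suffices that it holds within distance $n^{24}\Delta$ of the level set $\{\bx:f(\bx)\leq f(\bx_0)\}$, a distance which tends to zero with the tolerances.
    This is still stronger than a bound at the iterates alone, as used in \cite{Note2026}.
    The method analysed there also adapts its radius without knowing $L_H$, which Algorithm~\ref{alg_main} does not.
    We have not tried to optimize the absolute constants or the very small differencing step $h$.
\end{remark}

\begin{remark}
    Consider functions on $\R^r$ with a $1$-Lipschitz continuous Hessian and initial optimality gap at most $T$; all of these satisfy Assumption~\ref{ass_f}.
    By \cite[Theorem 3.1]{Wu2026}, if $T$ is large and $C\log(2+T)\leq r\leq T^{3/2}$ for an absolute constant $C$, any randomized method needs $\Omega(r^{1/3}T)$ queries to find a point with gradient norm at most $1$ with probability $2/3$, even if each query returns the full gradient.
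    In this range our bound is larger by a factor $\bigO(r\log^2(2r))$, which up to logarithms is the cost of one finite-difference gradient in $\R^r$.
    We do not prove a matching lower bound for function values.
\end{remark}

\section{Conclusion}
If the objective Hessian is Lipschitz continuous and has rank at most $r$, then one scaled Haar subspace of dimension $\bigO(r\log R)$ is well-aligned, and supports accurate quadratic models, throughout a ball of $R$ trust-region radii.
This holds however the range of the Hessian varies and however large $n$ is, and the order of the subspace dimension cannot be reduced.

Both the subspace and the model Hessian can therefore be reused over many steps.
This lowers the second-order evaluation complexity of random subspace MBDFO from $\tilde{\bigO}(r^3n^3\epsilon^{-6})$ to $\bigO((r^{4/3}\epsilon^{-3}+r^2)\log^2(2r))$, with high probability.

\end{document}
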